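\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Free Convergence of a Diffusion-Model Sampler:\\
Reverse KL and Wasserstein Bounds without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general targets, known guarantees for diffusion samplers require a number of score evaluations that grows polynomially with the dimension. We give a sampler whose error per coordinate is controlled by a number of evaluations that does not depend on the dimension. For every centered target supported in a ball of radius $R$, it uses $N$ evaluations of the exact score to produce a law $\hat p$ with $\KL(\hat p\,\|\,p_\epsilon)\le \widetilde O(N^{-1/3})\,R^2/\epsilon$, where $p_\epsilon$ is the target smoothed at noise level $\epsilon$. This is the reverse of the usual divergence, and the one that transport inequalities convert into Wasserstein bounds. In particular, every centered target on $[-1,1]^d$ with Talagrand constant $c\ge1$ is sampled to $W_2$ error $\eta\sqrt d$ with $\widetilde O(c^3\eta^{-12})$ evaluations. Similar bounds hold for Lipschitz images of a latent cube and, with polylogarithmic dependence on $d$, for separated mixtures. We assume neither log-concavity nor a Lipschitz bound on the true or learned score. The learned score may have a small constant error per coordinate, and may be arbitrary on a set of exponentially small probability under the forward process. We show that this probability has to be exponentially small.
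\end{abstract}

\noindent\textbf{Keywords:} Diffusion models, dimension-free guarantees, Wasserstein distance, reverse KL divergence, probability flow ODE.

\section{Introduction}

A diffusion model turns Gaussian noise into a sample by repeatedly calling an estimate of the \emph{score} of the noised data (Ho et al., 2020; Song et al., 2021b). In practice, a few dozen calls give convincing samples with a very large number of coordinates (Song et al., 2021a; Karras et al., 2022), although the network makes a small error on each coordinate. We ask what can be proved in this regime: the number of calls and the score error per coordinate are fixed, and the dimension $d$ is arbitrarily large.

\subsection{Convergence Guarantees and the Dimension}

Take data in $[-1,1]^d$, so that the support has radius $R=\sqrt d$. Beyler and Bach (2025) prove Wasserstein bounds for the Euler, Heun and Euler--Maruyama samplers on any such target, assuming that the learned score is Lipschitz. Their bounds are exponential in $R^2/\epsilon$, where $\epsilon$ is the early stopping time. They leave open how to improve this dependence and how to exploit a low intrinsic dimension.

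Analyses in total variation or KL divergence avoid the exponential (Chen et al., 2023). The number of evaluations was brought down to $\widetilde O(d)$ by Benton et al.\ (2024) and Conforti et al.\ (2025), and recently to $\widetilde O(\sqrt d)$ by Chen et al.\ (2026a) and Wang and Zhang (2026). The last bound is optimal for $L_2$-accurate scores, even if one only asks for a $W_2$ error that is a small multiple of $\sqrt d$ (Xun and Price, 2026). Other bounds replace $d$ by $R^2/\epsilon$ or by an intrinsic dimension (Gatmiry et al., 2026; Chen et al., 2026b; Wainwright, 2026). Both quantities are of order $d$ for general data in the cube.

A dimension-free number of steps is known when the reverse dynamics is stable. This is the case for log-concave targets, and for weakly log-concave ones with constants that are exponential in the lack of concavity (Gao et al., 2025; Gentiloni-Silveri and Ocello, 2025). General targets have no such stability. Their denoiser can change abruptly within a narrow window of noise levels (Biroli et al., 2024; Li and Chen, 2024).

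\subsection{Wasserstein Distance and Reverse KL Divergence}

With $N$ steps, the usual analysis bounds $\KL(p_\epsilon\|\hat p)$ by about $d/N$, where $\hat p$ is the law of the output. For $N\ll d$ this says nothing about a typical output: the law $e^{-d/N}p_\epsilon+(1-e^{-d/N})\rho$ satisfies the bound for every $\rho$.

A bound $\KL(\hat p\|p_\epsilon)\le\eta d$ is informative in every dimension. It shows that an event of target probability $e^{-ad}$ has probability at most $\eta/a+1/(ad)$ under the sampler. It is also the input required by Talagrand's inequality, which turns it into a bound on $W_2^2/d$. The difficulty is that the error must now be estimated along the sampler's own trajectory, which may be very atypical for the true process. Earlier bounds in this direction use a Lipschitz score (Yang and Wibisono, 2022).

\subsection{Contributions}
\begin{itemize}
\item We give a sampler with $\KL(\hat p\|p_\epsilon)\le\widetilde O(N^{-1/3})R^2/\epsilon$ for every centered target in $B(0,R)$ (Theorem~\ref{thm:kl}). To our knowledge, this is the first reverse KL bound for arbitrary bounded targets that is nontrivial with a number of evaluations independent of both $d$ and $R^2/\epsilon$.
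\item We deduce dimension-free Wasserstein convergence, with polynomial constants, under Talagrand's inequality alone. For Lipschitz generators, the number of evaluations depends on neither the latent nor the ambient dimension. We also treat mixtures (Theorem~\ref{thm:w2} and Corollary~\ref{cor}).
\item We allow a small constant score error per coordinate. It may be measured under the true forward process, provided that larger errors are exponentially rare (Proposition~\ref{prop:true}). This condition is necessary (Proposition~\ref{prop:lower}).
\item The proof does not use stability of the dynamics. It uses an energy that is almost monotone along every trajectory, typical or not (Lemmas~\ref{lem:drift}--\ref{lem:total}).
\end{itemize}

\subsection{Notation}
We write $\L(Y)$ for the law of $Y$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|Y\|_{L_2}=(\E\|Y\|^2)^{1/2}$. The Wasserstein distances are $W_1$ and $W_2$, and $\gamma=\N(0,I)$. The letter $C$ denotes a universal constant that may change from line to line. The notation $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides logarithms of the displayed quantities. We often use the entropy inequality
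\begin{equation}\label{eq:dv}
\int\phi\,d\rho\le \KL(\rho\|\rho')+\log\int e^\phi\,d\rho'.
\end{equation}
By the Donsker--Varadhan formula, $\KL(\rho\|\rho')$ is the smallest constant for which it holds for all bounded measurable $\phi$.

\section{Preliminaries: The Algorithm}
\subsection{Diffusion Process and Denoisers}

Let $X\sim\mu$, let $X_t=X+B_t$ for an independent Brownian motion $B$, and let $p_t$ denote the law of $X_t$ as well as its density. We use the same data assumption as Beyler and Bach (2025).

\medskip\noindent\textbf{Assumption 1.} $X\in B(0,R)$ almost surely, and $\E X=0$.
\medskip

Fix $\epsilon>0$, an integer $n\ge4$ and a positive multiple $K$ of $n$. Set
\[
h=n^{-2},\qquad t_k=\epsilon(1+h)^{2(K-k)},\qquad \beta_k=t_k^{-1/2},\qquad T=t_0 .
\]
Thus $t_K=\epsilon$, $\beta_{k+1}=(1+h)\beta_k$ and $Kh\le\log(T/\epsilon)$. The normalized variable $\beta_kX_{t_k}$ has law $e^{F_k}\gamma$, where
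\[
F_k(u)=\log\int\exp\Big(\beta_k\,u\cdot x-\frac{\beta_k^2}{2}\|x\|^2\Big)\mu(dx).
\]
Let $\pi_k(\cdot|u)$ be the posterior law of $X$ given $\beta_kX_{t_k}=u$, with mean $m_k(u)$ and covariance $A_k(u)$. Differentiation gives
\begin{equation}\label{eq:der}
\nabla F_k=\beta_km_k,\qquad \nabla m_k=\beta_kA_k .
\end{equation}
In particular, $F_k$ is convex and $\beta_kR$-Lipschitz. With $x=u/\beta_k$, Tweedie's formula reads $m_k(u)=x+t_k\nabla\log p_{t_k}(x)$. Given a measurable score estimate $s_\theta$, we define $\hat m_k(u)$ as the projection of $x+t_ks_\theta(t_k,x)$ onto $B(0,R)$. The projection can only reduce the error.

\subsection{Sampling Algorithm}

In normalized variables, the DDIM discretization of the probability flow ODE is $y\mapsto y+h\beta_k\hat m_k(y)$. We average the denoiser over a small Gaussian cloud around $y$. The cloud grows with its \emph{age} $j$. At random times the sampler moves to a random point of the cloud, and the age is reset to zero. Set
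\[
\nu=n^{-3},\qquad \alpha_i=e^{-i\nu},\qquad r_i=(1-\alpha_i^2)^{1/2},\qquad \Lambda=2\sum_{i=1}^n\frac1i,\qquad M=\lceil4\Lambda n\rceil .
\]
The Ornstein--Uhlenbeck kernels $Q_i(y,\cdot)=\N(\alpha_iy,r_i^2I)$ preserve $\gamma$ and satisfy $Q_iQ_{i'}=Q_{i+i'}$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} Sampling (averaged denoiser with random resets)

\smallskip
\textbf{Initialization:} $y_0\sim\gamma$ and $j_0=0$.

\textbf{For} $k=0,\dots,K-1$:
\begin{itemize}
\item[--] Draw $u_{k,1},\dots,u_{k,M}$ independently from $Q_{j_k}(y_k,\cdot)$.
\item[--] Set $a_k=\frac1M\sum_{i=1}^M\hat m_k(u_{k,i})$ and $y_k'=y_k+h\beta_ka_k$.
\item[--] If $n$ divides $k+1$, set $j_{k+1}=0$. Otherwise set $j_{k+1}=0$ with probability $\frac1{\Lambda(j_k+1)}$, and $j_{k+1}=j_k+1$ with the remaining probability.
\item[--] Set $i_k=j_k+2-j_{k+1}$ and $y_{k+1}=\alpha_{i_k}y_k'+r_{i_k}\xi_k$, with a fresh $\xi_k\sim\gamma$.
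\end{itemize}
\textbf{Return:} $\hat X_K=y_K/\beta_K$ and its denoised version $\hat X=\hat m_K(y_K)$.
\end{minipage}}
\end{center}

We write $u_{K,1}=y_K$ for the last query. The number of score evaluations is
\[
N=KM+1=O\big(n^3\log n\,\log(T/\epsilon)\big).
\]
The ages satisfy $j_k\le n-1$, and they can be drawn in advance, independently of all Gaussian variables. We call the steps $bn,\dots,bn+n-1$ a \emph{block}. In each block $\sum_k i_k=2n$, and $t_k$ decreases by a factor of at most $2$. We can therefore always choose $K$ so that $n\epsilon\le T\le2n\epsilon$, which gives $N=O(n^3\log^2n)$.

Gaussian averaging of gradients is a standard tool in optimization and sampling (Duchi et al., 2012; Chatterji et al., 2020; Chen et al., 2026c), and Scarvelis et al.\ (2023) apply it to scores. Adding a little noise to an ODE sampler is also standard (Karras et al., 2022). The new element is the growth and random reset of the cloud.

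\section{Controlling the Errors along the Sampler's Trajectory}\label{sec:errors}

Assumption 1 holds from now on. We first measure the score error at the query points. Section~\ref{sec:sketch} introduces an alternative that involves only the forward process.

\medskip\noindent\textbf{Assumption 2.} For $0\le k\le K$, $\ \|\hat m_k(u_{k,1})-m_k(u_{k,1})\|_{L_2}\le\delta R$.
\medskip

For $R=\sqrt d$, the number $\delta$ is the root mean square error of the denoiser per coordinate. Our bounds are expressed with
\begin{equation}\label{eq:kappa}
\kappa=\frac{\Lambda^2}{n}+\Lambda n\delta^2 .
\end{equation}

\subsection{States and A Priori Bounds}

A \emph{state} is a triple $(y,k,j)$. Given a state, draw $g\sim\gamma$, set $u=\alpha_jy+r_jg$, and draw $X\sim\pi_k(\cdot|u)$. We write $\av{\cdot}$ for the average over $(g,X)$, and define
\begin{gather*}
\bar F=\av{F_k(u)},\qquad \bar m=\av{X},\qquad \bar A=\av{A_k(u)},\qquad \Gamma=\tr\bar A,\\
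S=\av{\|X\|^2},\qquad G=\av{u\cdot X},\qquad v=\av{\|m_k(u)-\bar m\|^2},\qquad \tilde v=\frac{v}{\max(j,1)} .
\end{gather*}
We call $v$ the \emph{disagreement} of the denoiser over the cloud. It vanishes when $j=0$, and
\begin{equation}\label{eq:var}
S=\|\bar m\|^2+v+\Gamma\le R^2 .
\end{equation}
The \emph{energy} of the state is
\[
\Phi=\lambda G+\beta_k\Big(\frac12\|\bar m\|^2+\frac2n\Gamma-S\Big),\qquad \lambda=\frac{\alpha_2-(1+h)^{-1}}{h}=1+O(1/n).
\]
An index $k$ on these quantities refers to the state $(y_k,k,j_k)$. An additional prime refers to the intermediate state $(y_k',k+1,j_k+2)$. Finally, let
\[
\chi_k=\frac{1}{n(j_k+1)}\in[h,1/n].
\]

\begin{lemma}\label{lem:apriori}
\textup{(i)} Conditionally on the ages, each of $y_k$ and $u_{k,1}$ is the sum of a standard Gaussian vector and a vector of norm at most $\beta_kR$. The same holds for $y_k'$ with $\beta_{k+1}R$.

\textup{(ii)} $\E|G_k|\le5\beta_kR^2$.

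\textup{(iii)} For $l\le K$, $\ \sum_{k<l}\beta_k\E\chi_k\le3\Lambda\beta_l$.
\end{lemma}

\subsection{Control of the Disagreement}

The first half of a step moves the center and enlarges the cloud. It cannot lower the energy by much, however irregular the score is.

\begin{lemma}\label{lem:drift}
For every $k<K$, almost surely,
\begin{align}
\Phi_k'&\ge\Phi_k-\frac{\beta_k}{2}\|a_k-\bar m_k\|^2-C\big(\chi_k\beta_kR^2+\nu|G_k'|\big),\label{eq:energy}\\
\bar F_k'-\bar F_k&\ge h\beta_k\big(G_k+\beta_k\,a_k\cdot\bar m_k-\beta_kS_k\big)-\frac{Ch}{n}\big(\beta_k|G_k|+\beta_k^2R^2\big).\label{eq:gain}
\end{align}
\end{lemma}

The second half transfers noise from the cloud to its center. It raises the energy in proportion to the disagreement.

\begin{lemma}\label{lem:noise}
Conditionally on the run up to $y_k'$ and on $j_{k+1}$, the mean of $(\bar F,\bar m,\Gamma,S,G)_{k+1}$ is $(\bar F,\bar m,\Gamma,S,G)_k'$. Moreover,
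\[
\E\Phi_{k+1}\ge\E\Phi_k'+\frac{\beta_{k+1}}{2\Lambda}\E\tilde v_{k+1}.
\]
\end{lemma}

As the expected energy is bounded, so is the total disagreement.

\begin{lemma}\label{lem:total}
Under Assumption 2, for every $l\le K$,
\[
\frac1n\sum_{k<l}\beta_k\,\E\big[\tilde v_k+\|a_k-\bar m_k\|^2+\chi_kR^2\big]\le C\kappa\beta_lR^2 .
\]
\end{lemma}

\subsection{Control of the Likelihood Ratio}

We compare the sampler with the true marginals through importance weights on paths, as in annealed importance sampling (Neal, 2001) and stochastic normalizing flows (Wu et al., 2020). The weights are used only in the analysis.

\begin{lemma}\label{lem:weights}
There are integrable random variables $D_k$, determined by the run up to $y_k$, such that $D_0=0$ and, for every query $u_{k,i}$ and every measurable $f\ge0$,
\begin{equation}\label{eq:weights}
\E\big[e^{-D_k+F_k(u_{k,i})}f(u_{k,i})\big]=\E f(\beta_kX_{t_k}).
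\end{equation}
The variables $U_k=D_k-\bar F_k$ satisfy $U_0\le R^2/(2T)$ and $U_{k+1}-U_k\le\Psi_k+\zeta_k$, where
\[
\Psi_k=\frac Cn\Big[\beta_k^2\big(\tilde v_k+\|a_k-\bar m_k\|^2+\chi_kR^2\big)+h\beta_k|G_k|\Big],
\]
and the $\zeta_k$ are martingale differences with
\[
\E\zeta_k^2\le\frac{\beta_k^2}{n}\E\|a_k-\bar m_k\|^2+4\nu\beta_{k+1}^2R^2\,\E i_k .
\]
\end{lemma}

\subsection{Control of the Final Denoising Step}

Let $\mathcal C(\varrho)$ be the least number of balls of radius $\varrho$ that cover the support of $\mu$. Up to an additive constant, the following is the intrinsic dimension used by Chen et al.\ (2026b):
\[
d_\star=\min\Big\{d,\ 1+\inf_{\varrho>0}\Big(\log\mathcal C(\varrho)+\frac{\varrho^2}{\epsilon}\Big)\Big\}.
\]

\begin{lemma}\label{lem:final}
Let $\tilde X$ have conditional law $\pi_K(\cdot|y_K)$ given the run. If $\KL(\L(\hat X_K)\|p_\epsilon)\le\B$, then
\[
\E\|\tilde X-m_K(y_K)\|^2\le32\,\epsilon\,(d_\star+\B).
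\]
\end{lemma}

\section{Proof Strategy and Assumptions on the Score Error}\label{sec:sketch}

Along the exact probability flow, the change in log-density is balanced by the change in volume. A DDIM step breaks this balance when $A_k$ has large eigenvalues, because $\log\det(I+h\beta_k^2A_k)$ is then much smaller than $h\beta_k^2\tr A_k$. Under the true marginals this is rare. That fact is of no use for a sampler whose law may be almost singular with respect to them.

Averaging over a cloud of radius $r$ repairs the volume, since $r^2\beta_k^2\|\bar A\|_{\rm F}^2\le v$ at every point. It also introduces a bias. The log-density solves an equation that is quadratic in its gradient, so its average solves essentially the same equation with a source term proportional to $v$. Both errors are thus controlled by the disagreement. This is Lemma~\ref{lem:weights}.

The disagreement can be of order $R^2$ even on a small cloud, when distant parts of the support explain the observation about equally well. A reset picks one explanation, and raises the mean of $\|\bar m\|^2$ by exactly $v$. The drift then pulls the sampler towards that explanation faster than the new cloud grows, so the gain in energy is kept. This is Lemma~\ref{lem:drift}. It is a time-dependent and noisy analogue of the monotonicity of speed along the gradient flow of a convex function (Br\'ezis, 1973). Since resets occur at random, the disagreement that they collect bounds the disagreement at all steps.

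\subsection{Why Is Mean Square Accuracy Not Enough?}

Beyler and Bach (2025) argue that the score error should be measured under the forward process, which does not depend on $s_\theta$. Assumption 2 can be replaced by a condition of this kind.

\medskip\noindent\textbf{Assumption 2$'$.} For some $q>0$ and every $t\in\{t_0,\dots,t_K\}$,
\[
\P\big(t\,\|s_\theta(t,X_t)-\nabla\log p_t(X_t)\|>\delta R\big)\le e^{-q}.
\]

By Markov's inequality, it holds if $t$ times the $L_q$ norm of the score error is at most $\delta R/e$. For data in the cube we will take $q$ to be a small multiple of $d$. This is much stronger than the $L_2$ control that score matching provides. When $\delta$ is a constant, however, $q$ must be of order $d$, even for the simplest targets.

\begin{proposition}\label{prop:lower}
There is a universal $c_0>0$ with the following property. Let $\delta\in(0,1]$, let $d$ be even and large enough depending on $\delta$, and let $R=\sqrt d$. For every randomized algorithm making at most $e^{c_0\delta^4d}$ score evaluations, there are
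\begin{itemize}
\item a target $\mu$, uniform on a rotated copy of $[-1,1]^{d/2}\times\{0\}^{d/2}$, and
\item an estimate $s_\theta$ satisfying the bound of Assumption 2$'$ at all $t>0$ with $q=c_0\delta^4d$,
\end{itemize}
for which the law of the output is at $W_2$ distance at least $\sqrt d/12$ from $\mu$.
\end{proposition}

The proof, in Appendix~\ref{app:lower}, uses the idea of Xun and Price (2026) of returning an uninformative answer at atypical points.

\section{Convergence Guarantees}

\subsection{Reverse KL Divergence for Arbitrary Targets}

\begin{theorem}\label{thm:kl}
Under Assumptions 1 and 2, for every $0\le k\le K$,
\[
\KL\big(\L(u_{k,1}/\beta_k)\,\|\,p_{t_k}\big)\le\B_k:=\frac{R^2}{2T}+C\kappa\frac{R^2}{t_k}.
\]
In particular,
\[
\KL\big(\L(\hat X_K)\,\|\,p_\epsilon\big)\le
\underbrace{\frac{R^2}{2T}}_{\textup{Initialization}}
+\underbrace{C\,\frac{R^2}{\epsilon}\,\frac{\log^2n}{n}}_{\textup{Discretization and averaging}}
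+\underbrace{C\,\frac{R^2}{\epsilon}\,\delta^2n\log n}_{\textup{Score error}} .
\]
\end{theorem}

\noindent\textbf{Rate.} For $n\epsilon\le T\le2n\epsilon$ and $\delta\le1/n$, the bound is $\widetilde O(N^{-1/3})R^2/\epsilon$. For comparison, pure noise $\N(0,\epsilon I)$ satisfies the trivial bound $R^2/(2\epsilon)$.

\medskip
\noindent\textbf{Targets that are already smoothed.} If the target is a bounded centered variable plus independent noise $\N(0,\tau I)$, apply the theorem to the bounded part with $\epsilon=\tau$. It then bounds the divergence to the target itself.

\subsection{Wasserstein Distance}

\noindent\textbf{Assumption 3.} The target is a finite or countable mixture $\mu=\sum_iw_i\mu_i$ with $w_i>0$, and there are $c,\omega\ge0$ such that, for all $i$ and all probability measures $\rho$,
\[
W_2(\rho,\mu_i)\le\sqrt{2c\,\KL(\rho\|\mu_i)}+\omega .
\]

For $\omega=0$, this is Talagrand's inequality $T_2(c)$ for each component. It holds with $c=\ell^2$ for every $\ell$-Lipschitz image of a standard Gaussian (Talagrand, 1996). It follows from a log-Sobolev inequality and implies that the covariance is at most $cI$ (Otto and Villani, 2000). It is equivalent to dimension-free Gaussian concentration (Gozlan, 2009). The defect $\omega$ allows for components with disconnected or discrete support.

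\begin{theorem}\label{thm:w2}
Suppose that Assumptions 1 and 2 hold and that $T\ge n\epsilon$. The law $\tilde\mu$ of the variable $\tilde X$ of Lemma~\ref{lem:final} satisfies
\[
\KL(\tilde\mu\|\mu)\le C\kappa\frac{R^2}{\epsilon},\qquad
W_2(\L(\hat X),\tilde\mu)\le C\big(\sqrt{\epsilon d_\star}+R\sqrt\kappa\big).
\]
If Assumption 3 also holds, there are weights $\hat w$ with $\KL(\hat w\|w)\le C\kappa R^2/\epsilon$ such that
\begin{equation}\label{eq:w2}
W_2\Big(\L(\hat X),\sum_i\hat w_i\mu_i\Big)\le
\underbrace{C\sqrt{\epsilon d_\star}}_{\textup{Early stopping}}
+\underbrace{CR\sqrt{\kappa\,(1+c/\epsilon)}}_{\textup{Sampler and score errors}}+\ \omega .
\end{equation}
With a single component, the left-hand side is $W_2(\L(\hat X),\mu)$.
\end{theorem}

If the sampler starts from a higher noise level, it also reproduces the low-dimensional marginals of every target. This fixes the weights of components whose means are far apart.

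\begin{proposition}\label{prop:proj}
Suppose that Assumptions 1 and 2 hold and that $T\ge nR^2$, and let $L=1+\log(T/\epsilon)$. For every orthogonal projection $P$ of rank at most $J$ and every $t_*\in[\epsilon,R^2]$,
\[
W_1\big(\L(P\tilde X),\L(PX)\big)\le C\sqrt{Jt_*}+CR\sqrt\kappa\,\Big(\frac{R}{\sqrt{t_*}}+L\Big).
\]
\end{proposition}

\begin{corollary}\label{cor}
Let $\eta\in(0,1)$, $c\ge1$, and let the target be centered. In each case below there is a choice of $(\epsilon,n,K)$ for which the conclusion holds whenever Assumption 2 holds with $\delta\le1/n$.
\begin{enumerate}
\item[(a)] \textup{(Concentrated targets.)} If $R=\sqrt d$ and $\mu$ satisfies $T_2(c)$, then $W_2(\L(\hat X),\mu)\le C\eta\sqrt d$, with $n=\widetilde O(c\eta^{-4})$ and $N=\widetilde O(c^3\eta^{-12})$.
\item[(b)] \textup{(Lipschitz generators.)} If $X$ is the image of a uniform point of $[-1,1]^{d_0}$ under an $\ell$-Lipschitz map into $\R^d$, and $R=2\ell\sqrt{d_0}$, then $W_2(\L(\hat X),\mu)\le C\eta\ell\sqrt{d_0}$, with $n=\widetilde O(\eta^{-4})$ and $N=\widetilde O(\eta^{-12})$.
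\item[(c)] \textup{(Separated mixtures.)} Let $R=\sqrt d$, and let $\mu$ be a mixture of $J$ laws satisfying $T_2(c)$ whose means are at pairwise distance at least $\sigma\sqrt d$, where $0<\sigma\le1$. If $d\ge Jc/(\sigma^2\eta^4)$, then $W_2(\L(\hat X),\mu)\le C\eta\sqrt d$, with $n$ and $N$ polynomial in $J$, $c$, $1/\sigma$, $1/\eta$ and $\log d$.
\end{enumerate}
In \textup{(a)} and \textup{(b)}, the hidden factors do not involve $d$, $d_0$ or $\ell$.
\end{corollary}

\subsection{Score Error under the Forward Process}

\begin{proposition}\label{prop:true}
Suppose that Assumptions 1 and 2$'$ hold. Then Algorithm 1 can be coupled with a run that satisfies Assumption 2 so that the two runs differ with probability at most
\[
\varpi=C\,\frac{\B_K+\log N}{q}.
\]
Consequently, the bounds on $W_2(\L(\hat X),\cdot)$ in Theorem~\ref{thm:w2} and Corollary~\ref{cor} hold with an additional term $2R\sqrt\varpi$.
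\end{proposition}

For example, let $q=\vartheta d$ with $\vartheta\in(0,1]$ fixed. Taking $n$ large enough that also $\kappa\le\vartheta\eta^4$, Corollary~\ref{cor}(a) holds under Assumption 2$'$ with $N=\widetilde O((c+1/\vartheta)^3\eta^{-12})$, as soon as $\vartheta d\ge\eta^{-2}\log N$.

\subsection{Discussion}

Assumption 3 concerns the target alone. We make no assumption on its posteriors, which can be much less regular: for linear images of product measures, the posterior variance can already undergo a first-order phase transition (Reeves and Pfister, 2016). The algorithm does not need to locate such a transition or to refine its steps there.

The results have three limitations. They concern Algorithm 1, and we do not know whether DDIM or DDPM satisfies Theorem~\ref{thm:kl}. The exponents are large, and we do not claim that they are optimal or that they predict practical step counts. Finally, for a general multimodal target, Theorem~\ref{thm:w2} gives closeness to a reweighting of the target. We recover the weights only under a separation condition.

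\subsection{Comparison with Earlier Bounds}

The table lists the cost of reaching $W_2\le\eta\sqrt d$ for a centered target in $[-1,1]^d$ that satisfies $T_2(c)$, with $\eta$ and $c$ fixed. The last column gives the tolerated denoiser error per coordinate at noise levels of order one, up to logarithms.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Evaluations & Tolerated error \\
\midrule
Beyler and Bach (2025) & $e^{O(d)}$ & $e^{-O(d)}$ in $L_2$, Lipschitz $s_\theta$\\
Benton et al.\ (2024) & $\widetilde O(d)$ & $d^{-1/2}$ in $L_2$\\
Chen et al.\ (2026a); Wang and Zhang (2026) & $\widetilde O(\sqrt d)$ & $d^{-3/4}$ in $L_2$\\
Corollary~\ref{cor} and Proposition~\ref{prop:true} & $O(1)$ & constant, in Assumption 2 or 2$'$\\
\bottomrule
\end{tabular}
\end{center}

The earlier results do not need $T_2(c)$, and the second and third rows also control the total variation distance. Their bounds on the number of evaluations do not improve when the score is exact. The lower bound of Xun and Price (2026) does not conflict with our results: it concerns $L_p$ accuracy for fixed $p$, which permits large errors on sets of polynomially small probability.

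\section{Conclusion}

For every bounded target, a number of score evaluations that does not depend on the dimension reduces the reverse KL divergence to any given fraction of $R^2/\epsilon$. Under Talagrand's inequality, this gives dimension-free Wasserstein convergence with polynomial constants, without log-concavity or smoothness of the score.

Two questions remain. The first is the optimal rate in $N$. The second is whether the averaging and the resets are necessary, or whether the standard samplers have the same property.

\appendix
\section{Proofs}

\subsection{Technical Facts}

For $i\le n+1$ we have $2i\nu\le1$, hence
\begin{equation}\label{eq:r}
i\nu\le r_i^2\le2i\nu\le4h,\qquad 1-\alpha_i\le i\nu\le2h .
\end{equation}
In a state $(y,k,j)$, Gaussian integration by parts and (\ref{eq:der}) give $\av{m_k(u)g^\top}=r_j\beta_k\bar A$. Take the trace, and apply Bessel's inequality to the orthonormal family formed by the coordinates of $g$. This yields
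\begin{equation}\label{eq:ibp}
\av{g\cdot X}=r_j\beta_k\Gamma,\qquad r_j^2\beta_k^2\|\bar A\|_{\rm F}^2\le v .
\end{equation}
Jensen's inequality and $\E X=0$ give
\begin{equation}\label{eq:Flow}
F_k(u)\ge-\beta_k^2R^2/2\qquad\text{for all }u .
\end{equation}
Finally, split $a_k-\bar m_k$ into the Monte Carlo error of the true denoiser and the average of $\hat m_k-m_k$. Since $v_k\le n\tilde v_k$, Assumption 2 implies
\begin{equation}\label{eq:mc}
\E\|a_k-\bar m_k\|^2\le\frac2M\E v_k+2\delta^2R^2\le\frac1{2\Lambda}\E\tilde v_k+2\delta^2R^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:apriori}}

(i) Let $Z_0=y_0$ and $Z_{k+1}=\alpha_{i_k}Z_k+r_{i_k}\xi_k$. Given the ages, $Z_k\sim\gamma$. Since $\|a_k\|\le R$ and $\beta_k+h\beta_k=\beta_{k+1}$, induction gives $\|y_k-Z_k\|\le\beta_kR$ and $\|y_k'-Z_k\|\le\beta_{k+1}R$. For $u_{k,1}=\alpha_{j_k}y_k+r_{j_k}g$, use the Gaussian vector $\alpha_{j_k}Z_k+r_{j_k}g$.

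\medskip
(ii) Drop the index $k$. By convexity,
\[
F(u)-F(0)\le\beta\,u\cdot m(u)\le F(2u)-F(u).
\]
With $F(0)\le0$ and (\ref{eq:Flow}), this gives $\beta|u\cdot m(u)|\le F(2u)+\beta^2R^2$. By (i) and the Lipschitz bound on $F$, we have $\E F(2u_{k,1})\le\E F(2Z)+2\beta^2R^2$ with $Z\sim\gamma$. Moreover,
\[
\E F(2Z)\le\log\E e^{F(2Z)}=\log\int e^{3\beta^2\|x\|^2/2}\mu(dx)\le\tfrac32\beta^2R^2 .
\]
Hence $\E|G|\le\frac92\beta R^2$.

\medskip
(iii) Let $\Sigma$ be the sum of $1/(j_k+1)$ over one block. The random resets cut the block into runs, and each run contributes at most $\Lambda/2$ to $\Sigma$. The expected number of random resets in the block is at most $\E\Sigma/\Lambda$. Thus $\E\Sigma\le\frac\Lambda2(1+\E\Sigma/\Lambda)$, that is, $\E\Sigma\le\Lambda$.

In the block starting at $bn$ we have $\beta_k\le2\beta_{bn}$. Since $(1+h)^n\ge1+1/n$, we also have $\sum_{b:\,bn<l}\beta_{bn}\le(n+1)\beta_l$. The sum in (iii) is therefore at most $2\frac\Lambda n(n+1)\beta_l\le3\Lambda\beta_l$. \qed

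\subsection{Proof of Lemma \ref{lem:drift}}

Fix $y=y_k$, $j=j_k$ and $a=a_k$, drop the index $k$, and write $\beta'=(1+h)\beta$. We use the same $g$ in the two states. Their cloud points are $u=\alpha_jy+r_jg$ and
\begin{equation}\label{eq:uprime}
u'=\alpha_{j+2}(y+h\beta a)+r_{j+2}\,g=\alpha_2u+\alpha_{j+2}h\beta a+\varrho g,\qquad \varrho=r_{j+2}-\alpha_2r_j .
\end{equation}

\noindent\textbf{Size of $\varrho$.} We have $r_{j+2}^2-\alpha_2^2r_j^2=r_2^2=4\nu+O(\nu^2)$. With (\ref{eq:r}), it follows that
\[
\varrho^2\le\frac{r_2^4}{r_{j+2}^2}\le\frac{16\nu}{j+2}\le16h\chi,\qquad
2r_{j+2}\varrho=r_2^2+\varrho^2,\qquad 2\alpha_2r_j\varrho=r_2^2-\varrho^2 .
\]
Since $\nu/h=1/n$, we obtain
\begin{equation}\label{eq:rho}
\frac{r_j\varrho}{h}=\frac2n+O(\chi),\qquad \frac{r_{j+2}\varrho}{h}=\frac2n+O(\chi).
\end{equation}

\noindent\textbf{Comparing the two posteriors.} Let
\[
\Delta=X\cdot(\beta'u'-\beta u)-\frac{\beta'^2-\beta^2}{2}\|X\|^2 .
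\]
For fixed $g$, the definition of $F$ gives
\[
F_{k+1}(u')-F_k(u)=\log\int e^{\Delta}\,d\pi_k(\cdot|u)=-\log\int e^{-\Delta}\,d\pi_{k+1}(\cdot|u').
\]
Apply Jensen's inequality to both expressions and average over $g$. With $\av{\cdot}'$ denoting the average in the primed state,
\begin{equation}\label{eq:sandwich}
\av{\Delta}\le\bar F'-\bar F\le\av{\Delta}' .
\end{equation}

\noindent\textbf{Computing both sides.} By (\ref{eq:uprime}) and the definition of $\lambda$,
\[
\frac{\Delta}{h\beta'}=\lambda\,X\cdot u+\alpha_{j+2}\beta\,X\cdot a+\frac\varrho h\,X\cdot g-\frac{2+h}{2(1+h)}\beta\|X\|^2 .
\]
Using (\ref{eq:r}), (\ref{eq:ibp}), (\ref{eq:rho}) and $h\le\chi$, we get
\begin{equation}\label{eq:left}
\frac{\av{\Delta}}{h\beta'}=\lambda G+\beta\Big(a\cdot\bar m+\frac2n\Gamma-S\Big)+O(\chi\beta R^2).
\end{equation}
As $\lambda=1+O(1/n)$ and $\chi\le1/n$, this and the first inequality in (\ref{eq:sandwich}) prove (\ref{eq:gain}).

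In the primed state, $\av{X\cdot g}'=r_{j+2}\beta'\Gamma'$. Solving (\ref{eq:uprime}) for $u$ gives
\[
\av{X\cdot u}'=\alpha_2^{-1}\big(G'-\alpha_{j+2}h\beta\,a\cdot\bar m'-\varrho r_{j+2}\beta'\Gamma'\big)=G'+O\big(\nu|G'|+h\beta R^2\big).
\]
Therefore
\begin{equation}\label{eq:right}
\frac{\av{\Delta}'}{h\beta'}=\lambda G'+\beta\Big(a\cdot\bar m'+\frac2n\Gamma'-S'\Big)+O\big(\chi\beta R^2+\nu|G'|\big).
\end{equation}
Now use
\[
2a\cdot\bar m=\|a\|^2+\|\bar m\|^2-\|a-\bar m\|^2,\qquad 2a\cdot\bar m'\le\|a\|^2+\|\bar m'\|^2 .
\]
Up to the displayed error terms, (\ref{eq:left}) equals $\Phi+\frac\beta2\|a\|^2-\frac\beta2\|a-\bar m\|^2$, and (\ref{eq:right}) is at most $\Phi'+\frac\beta2\|a\|^2$. Here, replacing $\beta$ by $\beta'$ in $\Phi'$ costs $O(h\beta R^2)$. Since $\av{\Delta}\le\av{\Delta}'$, we obtain (\ref{eq:energy}). \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Condition on the run up to $y_k'$. For either value of $j_{k+1}$, we have $Q_{i_k}Q_{j_{k+1}}=Q_{j_k+2}$. So the cloud average of any function of $u$ in state $k+1$ has, as its conditional mean, the cloud average in the primed state. This proves the first claim. It also applies to $\|\bar m\|^2+v$, which is the cloud average of $\|m_{k+1}(u)\|^2$.

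It remains to treat the term $\|\bar m\|^2$ in the energy. If $n$ divides $k+1$, then $\tilde v_{k+1}=0$ and Jensen's inequality suffices. Otherwise let $p=1/(\Lambda(j_k+1))$, and let $v''$ be the conditional mean of $v_{k+1}$ given that there is no reset. Given no reset, the conditional mean of $\|\bar m_{k+1}\|^2-\|\bar m_k'\|^2$ is $v_k'-v''$, which is nonnegative by Jensen's inequality. Given a reset, it is $v_k'\ge v''$. Its overall conditional mean is thus at least $pv''$.

The conditional mean of $\tilde v_{k+1}$ is $(1-p)v''/(j_k+1)\le\Lambda pv''$. Multiplying by $\beta_{k+1}/(2\Lambda)$ concludes the proof. \qed

\subsection{Proof of Lemma \ref{lem:total}}

By Lemmas~\ref{lem:noise} and~\ref{lem:apriori}(ii), $\E|G_k'|\le\E|G_{k+1}|\le5\beta_{k+1}R^2$. Combining (\ref{eq:energy}), (\ref{eq:mc}) and Lemma~\ref{lem:noise}, and using $\nu\le\chi_k$, we get
\[
\frac{\beta_{k+1}}{2\Lambda}\E\tilde v_{k+1}-\frac{\beta_k}{4\Lambda}\E\tilde v_k\le\E\Phi_{k+1}-\E\Phi_k+\beta_k\delta^2R^2+C\beta_kR^2\E\chi_k .
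\]
Sum over $k<l$. We have $\tilde v_0=0$, $|\E\Phi_k|\le C\beta_kR^2$ and $\sum_{k<l}\beta_k\le n^2\beta_l$. With Lemma~\ref{lem:apriori}(iii), this gives
\[
\frac1{4\Lambda}\sum_{k\le l}\beta_k\E\tilde v_k\le C(\Lambda+n^2\delta^2)\beta_lR^2 .
\]
Hence $\sum_{k\le l}\beta_k\E\tilde v_k\le Cn\kappa\beta_lR^2$. The other two terms are bounded by (\ref{eq:mc}) and Lemma~\ref{lem:apriori}(iii). \qed

\subsection{Proof of Lemma \ref{lem:weights}}

\noindent\textbf{Defining the weights.} Condition on the ages, and regard $\bar m_k$ as a function of the center $y$. Let $H_k(y)=y+h\beta_k\bar m_k(y)$. By (\ref{eq:der}),
\[
\nabla H_k=I+h\alpha_{j_k}\beta_k^2\bar A_k\succcurlyeq I .
\]
So $H_k$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\R^d$. Let
\[
E_k(y)=\tfrac12\|H_k(y)\|^2-\tfrac12\|y\|^2-\log\det\nabla H_k(y),\qquad
b_k=\frac{\alpha_{i_k}}{r_{i_k}}h\beta_k(a_k-\bar m_k).
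\]
Then $y_{k+1}=\alpha_{i_k}H_k(y_k)+r_{i_k}(b_k+\xi_k)$. Since $i_k\ge1$, we have $r_{i_k}^2/\alpha_{i_k}^2\ge2\nu$, and therefore
\begin{equation}\label{eq:b}
\|b_k\|^2\le\frac{\beta_k^2}{2n}\|a_k-\bar m_k\|^2 .
\end{equation}
Define $D_0=0$ and $D_{k+1}=D_k+E_k(y_k)+\frac12\|b_k\|^2+b_k\cdot\xi_k$.

We claim that, given the ages, $\E[e^{-D_k}f(y_k)]=\int f\,d\gamma$ for all measurable $f\ge0$. This holds for $k=0$. For the induction step, integrate first over $\xi_k$ with the Gaussian shift formula, then apply the induction hypothesis, and then change variables:
\begin{align*}
\E[e^{-D_{k+1}}f(y_{k+1})]&=\E\big[e^{-D_k-E_k(y_k)}(Q_{i_k}f)(H_k(y_k))\big]\\
&=\int e^{-E_k}\,(Q_{i_k}f)\circ H_k\,d\gamma=\int Q_{i_k}f\,d\gamma=\int f\,d\gamma .
\end{align*}
Applying the claim to $Q_{j_k}(e^{F_k}f)$ proves (\ref{eq:weights}). The bound on $U_0$ is (\ref{eq:Flow}).

\medskip
\noindent\textbf{The martingale part.} We have
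\[
U_{k+1}-U_k=E_k(y_k)+\tfrac12\|b_k\|^2-(\bar F_k'-\bar F_k)+\zeta_k,\qquad
\zeta_k=b_k\cdot\xi_k-(\bar F_{k+1}-\bar F_k').
\]
Given the run up to $y_k'$ and $j_{k+1}$, the variable $\zeta_k$ is centered by Lemma~\ref{lem:noise}. As a function of $\xi_k$, it is Lipschitz with constant $\|b_k\|+r_{i_k}\beta_{k+1}R$. The Gaussian Poincar\'e inequality, (\ref{eq:r}) and (\ref{eq:b}) give the bound on $\E\zeta_k^2$.

\medskip
\noindent\textbf{The remaining part.} Drop the index $k$, and let $\psi(x)=x-\log(1+x)$. By (\ref{eq:ibp}), $G=\alpha_j\,y\cdot\bar m+r_j^2\beta\Gamma$, so that $y\cdot\bar m=G+O(h|G|+h\beta R^2)$. Therefore
\[
E(y)=h\beta(G-\beta\Gamma)+\tr\psi(h\alpha_j\beta^2\bar A)+O\big(h^2(\beta|G|+\beta^2R^2)\big).
\]
Subtract (\ref{eq:gain}). The terms $h\beta G$ cancel, and by (\ref{eq:var}),
\[
E(y)-(\bar F'-\bar F)\le h\beta^2\big(v+\bar m\cdot(\bar m-a)\big)+\tr\psi(h\alpha_j\beta^2\bar A)+\frac{Ch}{n}\big(\beta|G|+\beta^2R^2\big).
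\]
For the first term, $hv\le\tilde v/n$ and $h\,\bar m\cdot(\bar m-a)\le\frac1{2n}(hR^2+\|a-\bar m\|^2)$.

For the second term, suppose first that $j\ge1$. Then $\psi(x)\le x^2/2$, (\ref{eq:ibp}) and (\ref{eq:r}) give
\[
\tr\psi(h\alpha_j\beta^2\bar A)\le\frac{h^2\beta^4}{2}\|\bar A\|_{\rm F}^2\le\frac{h^2\beta^2v}{2j\nu}=\frac{\beta^2\tilde v}{2n}.
\]
If $j=0$, then $\psi(x)\le x$ gives the bound $h\beta^2R^2=\chi\beta^2R^2/n$. Together with (\ref{eq:b}) and $h\le\chi$, these estimates prove $U_{k+1}-U_k\le\Psi_k+\zeta_k$. The same expressions show that the $D_k$ are integrable. \qed

\subsection{Proof of Lemma \ref{lem:final}}

The conditional law of $\tilde X$ given $\hat X_K$ is the true posterior. The law of $(\tilde X,\hat X_K)$ therefore has KL divergence at most $\B$ from the law of $(X,X_\epsilon)$, where $X_\epsilon=X+\sqrt\epsilon Z$ and $Z\sim\gamma$ is independent of $X$. Since $m_K(y_K)$ is the conditional mean of $\tilde X$, it suffices to bound $\E\|\tilde X-\phi(\hat X_K)\|^2$ for a function $\phi$ of our choice.

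Take first $\phi(x)=x$. Inequality (\ref{eq:dv}) and $\E e^{\|Z\|^2/4}=2^{d/2}$ give the bound $4\epsilon(\B+d)$.

Next, take the centers of an optimal covering by balls of radius $\varrho$, and let $\phi(x)$ be the center nearest to $x$. Put $x'=\phi(X)$ and $x''=\phi(X_\epsilon)$. From $\|X_\epsilon-x''\|\le\|X_\epsilon-x'\|$ we get $\|x''-x'\|^2\le2(X_\epsilon-x')\cdot(x''-x')$. Hence
\[
\|X-x''\|\le3\varrho+2\sqrt\epsilon\,\Xi,\qquad
\Xi=\max_{z\ne x'}\Big(Z\cdot\frac{z-x'}{\|z-x'\|}\Big)_+ ,
\]
where $z$ runs over the centers, and $\Xi=0$ if there is only one. This is a pointwise inequality between functions of the pair $(X,X_\epsilon)$, so it also applies to $(\tilde X,\hat X_K)$. Under the true law, $\E e^{\Xi^2/4}\le\sqrt2\,\mathcal C(\varrho)$. By (\ref{eq:dv}),
\[
\E\|\tilde X-\phi(\hat X_K)\|^2\le18\varrho^2+32\epsilon\big(\B+1+\log\mathcal C(\varrho)\big).
\]
Take the infimum over $\varrho$. \qed

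\subsection{Proof of Theorem \ref{thm:kl}}

Fix $l\le K$. For bounded $\phi$, apply (\ref{eq:weights}) with $f=e^\phi$ and use Jensen's inequality:
\[
\E\phi(u_{l,1})-\E[D_l-F_l(u_{l,1})]\le\log\E e^{\phi(\beta_lX_{t_l})}.
\]
Since $\E F_l(u_{l,1})=\E\bar F_l$, the KL divergence in the theorem is at most $\E U_l$. By Lemma~\ref{lem:weights}, $\E U_l\le R^2/(2T)+\sum_{k<l}\E\Psi_k$. Lemma~\ref{lem:apriori}(ii) gives $h\beta_k\E|G_k|\le5\beta_k^2R^2\E\chi_k$. Using $\beta_k^2\le\beta_l\beta_k$ and Lemma~\ref{lem:total}, we conclude that
\begin{equation}\label{eq:psi}
\sum_{k<l}\E\Psi_k\le C\kappa\beta_l^2R^2=C\kappa R^2/t_l .
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:w2}}

As $T\ge n\epsilon$ and $\kappa\ge1/n$, we have $\B_K\le C\kappa R^2/\epsilon$. The posterior kernel maps $p_\epsilon$ to $\mu$, so $\KL(\tilde\mu\|\mu)\le\B_K$ by data processing. Lemma~\ref{lem:final} and Assumption 2 give
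\[
\|\hat X-\tilde X\|_{L_2}\le\delta R+\sqrt{32\epsilon(d_\star+\B_K)} .
\]
Since $\delta\le\sqrt\kappa$, the first claim follows.

Let $f=d\tilde\mu/d\mu$ and $\hat w_i=w_i\int f\,d\mu_i$. When $\hat w_i>0$, let $\tilde\mu_i$ be the probability measure proportional to $f\mu_i$. Then $\tilde\mu=\sum_i\hat w_i\tilde\mu_i$, and
\[
\KL(\tilde\mu\|\mu)=\KL(\hat w\|w)+\sum_i\hat w_i\,\KL(\tilde\mu_i\|\mu_i).
\]
Couple each $\tilde\mu_i$ optimally with $\mu_i$. Assumption 3 and Minkowski's inequality give
\begin{equation}\label{eq:mix}
W_2\Big(\tilde\mu,\sum_i\hat w_i\mu_i\Big)\le\sqrt{2c\B_K}+\omega ,
\end{equation}
and (\ref{eq:w2}) follows from the triangle inequality. \qed

\subsection{Proof of Proposition \ref{prop:proj}}

We may assume $Jt_*\le R^2$, as the distance is at most $2R$. Let $l$ be the first multiple of $n$ with $t_l\le t_*$. Then $t_l\ge t_*/2$. For $k\ge l$ we have $t_k\le T/n$, hence $t_k\B_k\le C\kappa R^2$.

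Let $\tilde X_k$ be drawn from $\pi_k(\cdot|u_{k,1})$, with $\tilde X_K=\tilde X$. As in the proof of Lemma~\ref{lem:final}, Theorem~\ref{thm:kl} and (\ref{eq:dv}) give, for $k\ge l$,
\begin{equation}\label{eq:resid}
\big\|P(\tilde X_k-u_{k,1}/\beta_k)\big\|_{L_2}\le2\sqrt{t_k(J+\B_k)}\le2\sqrt{Jt_k}+CR\sqrt\kappa .
\end{equation}
Set $x_k=y_k/\beta_k$ and $x_k'=y_k'/\beta_{k+1}$. The update reads
\[
x_{k+1}-x_k=\frac{h}{1+h}(a_k-x_k)-(1-\alpha_{i_k})x_k'+\sqrt{t_{k+1}}\,r_{i_k}\xi_k .
\]
We apply $P$ and sum over $l\le k<K$. By Lemma~\ref{lem:apriori}(i), conditionally on the ages, $Px_k$ and $Px_k'$ have $L_2$ norm at most $2R$. Since $\nu\sum_ki_k=2K\nu\le2L/n$, the second terms contribute at most $4RL/n$ in $L_2$. The third terms are independent given the ages and contribute at most $2R\sqrt{L/n}$.

For the first terms, write
\[
a_k-x_k=(a_k-\bar m_k)+(\bar m_k-\alpha_{j_k}x_k)-(1-\alpha_{j_k})x_k .
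\]
The middle term is the conditional mean of $\tilde X_k-u_{k,1}/\beta_k$ given the state. By (\ref{eq:mc}) with $v_k\le R^2$, (\ref{eq:resid}) and (\ref{eq:r}), we get $\|P(a_k-x_k)\|_{L_2}\le2\sqrt{Jt_k}+CR\sqrt\kappa$. As $\frac h{1+h}\sqrt{t_k}=\sqrt{t_k}-\sqrt{t_{k+1}}$ and $Kh\le L$, we obtain
\[
\|P(x_K-x_l)\|_{L_2}\le2\sqrt{Jt_*}+CLR\sqrt\kappa .
\]
At steps $l$ and $K$ the age is zero, so $u_{k,1}/\beta_k=x_k$. By (\ref{eq:resid}), the same bound holds for $P(\tilde X-\tilde X_l)$ up to a constant factor. Finally, $\KL(\L(\tilde X_l)\|\mu)\le\B_l$, and Pinsker's inequality gives
\[
W_1(\L(\tilde X_l),\mu)\le2R\sqrt{\B_l/2}\le CR^2\sqrt{\kappa/t_*}.
\]
The triangle inequality concludes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

If $\delta\le1/n$, then $\kappa\le2\Lambda^2/n$. In (a) and (b) we take $n\epsilon\le T\le2n\epsilon$, so that $N=O(n^3\log^2n)$.

\medskip
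(a) Take $\epsilon=\eta^2$ and $n$ such that $2\Lambda^2/n\le\eta^4/c$. Apply (\ref{eq:w2}) with $d_\star\le d$.

\medskip
(b) The uniform law on the cube is a $1$-Lipschitz image of a standard Gaussian, so $\mu$ satisfies $T_2(\ell^2)$. Its support has diameter at most $R$, and is covered by $\lceil1/\eta\rceil^{d_0}$ balls of radius $\eta\ell\sqrt{d_0}$. For $\epsilon=\eta^2\ell^2/\log(4/\eta)$, this gives $\epsilon d_\star\le3\eta^2\ell^2d_0$. Apply (\ref{eq:w2}) with $2\Lambda^2/n\le\eta^4/\log(4/\eta)$.

\medskip
(c) Put $\eta_1=\sigma\eta^2$, $\epsilon=\eta^2$ and $t_*=\eta_1^2d/J$. The condition on $d$ gives $\epsilon\le t_*\le R^2$ and $\sqrt{Jc}\le\eta_1R$. Take $nd\le T\le2nd$, so that $L=O(\log(nd/\eta))$. We can then choose $n$ of the stated polynomial size such that
\[
\sqrt\kappa\,\big(\sqrt J/\eta_1+L+\sqrt c/\eta\big)\le\eta_1 .
\]
Let $z_i$ be the mean of $\mu_i$, let $P$ be the projection onto the span of the $z_i$, and let $\hat\mu=\sum_i\hat w_i\mu_i$. By Proposition~\ref{prop:proj} and (\ref{eq:mix}), the images of $\mu$ and $\hat\mu$ under $P$ are within $C\eta_1R$ in $W_1$.

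The covariance of $\mu_i$ is at most $cI$, so its image under $P$ is within $\sqrt{Jc}$ of the point mass at $z_i$. The two measures that put weights $w$ and $\hat w$ on the points $z_i$ are therefore within $C\eta_1R$ in $W_1$. These points are $\sigma R$ apart, which forces $\|w-\hat w\|_1\le C\eta^2$. All components lie in $B(0,R)$, hence $W_2(\hat\mu,\mu)\le C\eta R$. We conclude with (\ref{eq:w2}). \qed

\subsection{Proof of Proposition \ref{prop:true}}

Let $\mathcal E_k=\{u:\|\hat m_k(u)-m_k(u)\|>\delta R\}$, so that $\P(\beta_kX_{t_k}\in\mathcal E_k)\le e^{-q}$. Replace $\hat m_k$ by $m_k$ on $\mathcal E_k$, and run the algorithm with the same randomness. The modified estimate has values in $B(0,R)$ and error at most $\delta R$ everywhere. The modified run therefore satisfies Assumption 2. The two runs coincide unless some query $u_{k,i}$ of the modified run falls in $\mathcal E_k$. From now on we consider only the modified run.

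Let $V_{k,i}=D_k-F_k(u_{k,i})$. By (\ref{eq:weights}),
\[
\P(u_{k,i}\in\mathcal E_k,\ V_{k,i}\le q/2)\le e^{-q/2}.
\]
A union bound and Markov's inequality show that the runs differ with probability at most
\begin{equation}\label{eq:bad}
Ne^{-q/2}+\frac2q\,\E\max_{k,i}(V_{k,i})_+ .
\end{equation}
Write $V_{k,i}=U_k+(\bar F_k-F_k(u_{k,i}))$. Since $\sum i_k=2n$ in each block, we have $\nu\sum_ki_k\beta_{k+1}^2\le C\beta_K^2/n$. Lemmas~\ref{lem:total} and~\ref{lem:weights} then give $\sum_k\E\zeta_k^2\le C\B_K$. By (\ref{eq:psi}) and Doob's inequality,
\[
\E\max_k(U_k)_+\le C(\B_K+1).
\]

Given the state, $\bar F_k-F_k(u_{k,i})$ is a centered function of a standard Gaussian vector, with Lipschitz constant $r_{j_k}\beta_kR$. By Gaussian concentration, its exponential has mean at most $e^{hR^2/\epsilon}$. Thus
\[
\E\max_{k,i}\big(\bar F_k-F_k(u_{k,i})\big)_+\le\log\big(1+Ne^{hR^2/\epsilon}\big)\le C(\B_K+\log N).
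\]
This bounds the second term of (\ref{eq:bad}) as required. If $q\ge4\log N$, the first term is at most $e^{-q/4}\le4/q$. Otherwise the claimed bound exceeds one. The last assertion holds because both outputs lie in $B(0,R)$. \qed

\section{Necessity of Exponentially Rare Errors}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Apply a Haar-distributed orthogonal map to the cube, and let $P$ be the projection onto its span. Each resulting target satisfies Assumption 1 and $T_2(1)$. At noise level $t$, write $\beta=t^{-1/2}$, $u=\beta x$, and let $m(u)$ be the true denoiser. Set $a=\delta^2/200$ and
\[
\mathcal K=\big\{u:\|Pu\|^2>(1+a)\|u-Pu\|^2\big\}.
\]
Let the estimated denoiser be $m(u)$ if $\beta>\delta/3$ and $u\in\mathcal K$, and $0$ otherwise. This defines $s_\theta$ through Tweedie's formula.

\medskip
\noindent\textbf{Accuracy.} Let $u=\beta X+Z$ with $Z\sim\gamma$ independent of $X$. In the coordinates of the cube, the posterior is a product of laws on $[-1,1]$, so its covariance is at most $I$. As $m(0)=0$, (\ref{eq:der}) gives $\|m(u)\|\le\beta\|u\|$. If $\beta\le\delta/3$, the error is thus at most $\delta\sqrt d$ whenever $\|Z\|\le2\sqrt d$. This event has probability at least $1-e^{-d/2}$.

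Suppose now that $\beta>\delta/3$. Then $\|Pu\|^2/(1+\beta^2/3)$ and $\|u-Pu\|^2$ are each a sum of $d/2$ independent variables with mean one and universally bounded sub-exponential norm. By Bernstein's inequality, both lie in $[(1-a)d/2,(1+a)d/2]$ except with probability $4e^{-c_1\delta^4d}$, for a universal $c_1\in(0,1)$. On this event $u\in\mathcal K$, because $(1-2a)(1+\delta^2/27)>1+a$, and the error is zero. The accuracy claim follows with $c_0=c_1/2$ when $d$ is large.

\medskip
\noindent\textbf{Failure of the algorithm.} Run the algorithm with the denoiser that is identically $0$. Its queries and its output are then independent of $P$. For a fixed $u\ne0$, the ratio $\|Pu\|^2/\|u-Pu\|^2$ is distributed as a ratio of two independent $\chi^2_{d/2}$ variables. Hence $\P(u\in\mathcal K)\le4e^{-c_1\delta^4d}$, after decreasing $c_1$ if necessary. By a union bound, for large $d$ this run coincides with the actual run with probability at least $3/4$.

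Let $f(x)=\|Px\|-\|x-Px\|$, which is $\sqrt2$-Lipschitz. Since $P$ and $I-P$ have the same law, an output independent of $P$ satisfies $f\le0$ with probability at least $1/2$. There is therefore a rotation for which the actual output satisfies $f\le0$ with probability at least $1/4$.

Under the target, $f(X)=\|X\|$ and $\E\|X\|^2=d/6$. For large $d$, we thus have $f(X)\ge\sqrt{d/8}$ with probability at least $7/8$. In every coupling, the output and $X$ are at distance at least $\sqrt d/4$ with probability at least $1/8$. This gives $W_2\ge\sqrt{d/128}\ge\sqrt d/12$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\item E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
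\item G. Biroli, T. Bonnaire, V. De Bortoli and M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 2024.
\item H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\item N. Chatterji, J. Diakonikolas, M. Jordan and P. Bartlett. Langevin Monte Carlo without smoothness. \emph{AISTATS}, 2020.
\item F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026a.
\item F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026b.
\item F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026c.
\item S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
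\item G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\item J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 2012.
\item X. Gao, H. Nguyen and L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. \emph{JMLR}, 2025.
\item K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\item M. Gentiloni-Silveri and A. Ocello. Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in $W_2$-distance. \emph{ICML}, 2025.
\item N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.}, 2009.
\item J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
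\item T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
\item M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. \emph{ICML}, 2024.
\item R. Neal. Annealed importance sampling. \emph{Statistics and Computing}, 2001.
\item F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\item G. Reeves and H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. \emph{ISIT}, 2016.
\item C. Scarvelis, H. S\'aez de Oc\'ariz Borde and J. Solomon. Closed-form diffusion models. Preprint, 2023.
\item J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021a.
\item Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021b.
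\item M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\item M. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\item S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\item H. Wu, J. K\"ohler and F. No\'e. Stochastic normalizing flows. \emph{NeurIPS}, 2020.
\item Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\item K. Y. Yang and A. Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. Preprint, 2022.
\end{list}
\end{document}
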